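# Invariant density estimation for ergodic jump diffusions under a determinant condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a stationary jump diffusion in dimension $d\ge3$, with a spectral gap, observed continuously on $[0,T]$. Its invariant density has Hölder smoothness $2\le\beta_1\le\dots\le\beta_d$, with harmonic mean $\bar\beta$. For uniformly elliptic coefficients, Amorino and Gloter obtained the pointwise squared risk $T^{-2\bar\beta/(2\bar\beta+q)}$ with $q=d-2$, from a variance bound that involves only volumes. We determine what happens when ellipticity is itself replaced by a condition on volumes.

Under an on-diagonal bound for the transition density, $q=d-2$ is minimax, whatever the anisotropy. Suppose instead that the diffusion matrix has determinant at least one, and that the drift and the first moment at time one are bounded. No uniform bound is put on the diffusion matrix or on the state-dependent jump intensity. If the diffusion coefficient is known, the minimax rate then has
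$$q=d-1-\frac{\bar\beta}{d\beta_1}.$$
On this class the usual kernel estimator, with the best deterministic bandwidth, attains exactly $q=d-1$, so it is not rate optimal.

*Keywords:* minimax lower bound, anisotropic density estimation, diffusion with jumps, Krylov estimate.

## 1 Introduction

We study the estimation of the invariant density $\mu$ of a $d$-dimensional process, $d\ge3$, solving
$$X_t=X_0+\int_0^tb(X_s)ds+\int_0^ta(X_s)dW_s+\int_0^t\!\!\int\gamma(X_{s-},z)\tilde N(ds,dz).\tag{1}$$
Here $W$ is a Brownian motion and $\tilde N$ is a compensated Poisson measure with intensity $ds\,F(dz)$. The data are the whole path on $[0,T]$. For a smoothness vector $\beta_1\le\dots\le\beta_d$ with harmonic mean $\bar\beta$, put
$$r_T(q):=T^{-\frac{2\bar\beta}{2\bar\beta+q}}.$$
A sample of $T$ independent variables gives the squared risk $r_T(d)$.

Dalalyan and Reiss [7] found that a diffusion path gives the faster rate $r_T(d-2)$ over isotropic classes. Strauch [15] extended this to anisotropic classes, and Amorino and Gloter [2] to uniformly elliptic equations with jumps $\gamma(x)z$. A general Markov framework is developed in [8]. The central estimate of [2] is
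$$\mathrm{Var}\Big(\int_0^Tf(X_t)dt\Big)\le CT\|f\|_\infty^2|S|^{1+2/d}\tag{2}$$
for $f$ supported in $S$. It is deduced from exponential ergodicity and from the bound $p_t(x,y)\le Ct^{-d/2}$, $t\le1$, on the transition density.

The talk presenting [2] asks whether $r_T(d-2)$ is optimal. Under uniform ellipticity it is not, unless the $\beta_i$ are equal. Amorino [1] showed that, up to a logarithm, the two smallest indices can be removed from the harmonic mean and no further gain is possible. For continuous diffusions, Amorino and Gloter [3] found the exact rate. Kernel estimators attain the upper bounds in both works.

These improvements use the presence of noise in every direction, whereas (2) involves only the volume of $S$. This suggests measuring non-degeneracy by volumes too. One can do so through the bound on $p_t$, or through the condition $\det(aa^T)\ge1$, which is equivalent to it, up to constants, for a Brownian motion with constant covariance. Assuming a spectral gap and $\beta_1\ge2$, we show that the two choices lead to different rates.

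* Under the bound on $p_t$, the minimax rate is $r_T(d-2)$ for every anisotropy. The rate of [2] therefore cannot be improved using only the two properties from which it was derived.
* Under the determinant condition, with bounds on the drift and on a first moment, the best exponent in (2) is $1+1/d$. The best rate for the kernel estimator with a deterministic bandwidth is $r_T(d-1)$.
* On the same class, with $a$ known, the minimax rate is $r_T(q_*)$, where
$$q_*:=d-1-\frac{\bar\beta}{d\beta_1}\in(d-2,\,d-1).$$
In the isotropic case $q_*=d-1-1/d$.

The last two lower bounds use jumps of bounded size whose intensity is state-dependent and not uniformly bounded. Such jumps are harmless under ellipticity: if $aa^T\ge I$, then (2) still holds for them (Proposition 1).

The fraction $1/d$ can be understood as follows. In a ball of radius $h$, let the diffusivity be $h^{-1/d}$ along concentric spheres and $h^{1-1/d}$ across them, so that the determinant is one. Keeping the density flat then requires an inward drift of order $h^{-1-1/d}$. This can be supplied by the compensator of outward jumps of unit size, which leaves $b$ bounded. Escape by diffusion and escape by a jump both take a time of order $h^{1+1/d}$, instead of the usual $h^2$. Our upper bound shows that no model in the class is harder.

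Section 2 contains the assumptions and Section 3 the estimators. The results are stated in Section 4. Upper bounds are proved in Section 5 and lower bounds in Section 6. Two deterministic lemmas are proved in the Appendix.

## 2 Model assumptions

By a *model* we mean a Markov family $(\mathbb P_x)$ of solutions of (1), with semigroup $P_t$ and an invariant probability density $\mu$, such that:

* $b$ is bounded, and $a$ is bounded and Lipschitz;
* $|\gamma(x,z)|\le\bar\gamma(z)$ for some $\bar\gamma\in L^2(F)$;
* $P_t$ maps bounded Lipschitz functions to Lipschitz functions.

These requirements are qualitative, and none of our constants depends on them. They hold for the equations of [2]. We write $A:=aa^T$ and $Q:=[-1,1]^d$. The observed process is stationary, and $T\ge1$.

Fix a constant $M$. The quantitative assumptions are the following.

**A1 (Spectral gap).** For all $t\ge0$ and $f\in L^2(\mu)$, $\|P_tf-\mu(f)\|_{L^2(\mu)}\le e^{-t/M}\|f\|_{L^2(\mu)}$.

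**A2 (Determinant condition).**
1. $\det A(x)\ge1$ for all $x$.
2. $|b(x)|\le M$ for all $x$.
3. $\mathbb E_x|X_1|\le M$ for all $x\in Q$.

**A2′ (Transition density).** $P_t$ has a density, and $p_t(x,y)\le Mt^{-d/2}$ for $0<t\le1$.

Assumption A1 is taken from [7]. It is stronger than the exponential ergodicity used in [2]. The third point of A2 replaces the usual upper bounds on the noise.

**Definition 1.** Let $k_i$ be the largest integer strictly below $\beta_i$. We denote by $\|u\|_\beta$ the smallest $L$ such that, for every $i$,
$$\max_{0\le k\le k_i}\|\partial_i^ku\|_\infty\le L,\qquad\|\partial_i^{k_i}u(\cdot+te_i)-\partial_i^{k_i}u\|_\infty\le L|t|^{\beta_i-k_i}\quad(t\in\mathbb R).$$
For fixed $L>0$, the class $\Sigma$ consists of the models satisfying A1, A2 and $\|\mu\|_\beta\le L$. The class $\Sigma'$ is defined in the same way with A2′ in place of A2.

**Throughout, $d\ge3$ and $2\le\beta_1\le\dots\le\beta_d$.** Since $\mu\ge0$ and $\partial_i\mu$ is $L$-Lipschitz in $x_i$, Taylor's formula gives
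$$(\partial_i\mu)^2\le2L\mu.\tag{3}$$
Positive constants $c,C$ depend only on $d,\beta,L,M$ and the kernel $K$ introduced below.

## 3 Construction of the estimators

We estimate $\mu(0)$. Write $I_T(f):=\int_0^Tf(X_t)dt$.

Let $K$ be a bounded function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k_d$. For $h\in(0,1]^d$, the estimator of [2] is
$$\hat\mu_{h,T}:=\frac1TI_T(\mathbb K_h),\qquad\mathbb K_h(x):=\prod_{i=1}^d\frac1{h_i}K\Big(\frac{x_i}{h_i}\Big).$$
Its kernel is supported in $Q_h:=\prod_i[-h_i,h_i]$. Taylor's formula, applied to one coordinate at a time, bounds its bias by $C\sum_ih_i^{\beta_i}$.

Our second estimator uses a kernel adapted to $a$, where $\det A\ge1$. Set
$$\delta:=r_T(q_*)^{1/2},\quad h_i:=\delta^{1/\beta_i},\quad H:=h_2\cdots h_d,\quad\Lambda:=(h_1^2H)^{-1/d}.\tag{4}$$
Then $h_1\le\dots\le h_d\le1$, and
$$\sigma^2:=\frac1{\Lambda h_1H}=h_1^{2/d-1}H^{1/d-1}=\delta^{-q_*/\bar\beta}=T\delta^2.\tag{5}$$
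We measure the strength of the noise by
$$\lambda(x):=A_{11}(x)+\sum_{i\ge2}\frac{A_{ii}(x)}{h_i},\qquad\omega(x):=\min\Big(\frac{\lambda(x)}\Lambda,1\Big).$$
Hadamard's inequality gives $1\le\det A\le\lambda^dH$ and $(A^{-1})_{11}\le\prod_{i\ge2}A_{ii}\le\lambda^{d-1}H$. Hence
$$\omega\ge h_1^{2/d}\ \text{ everywhere},\qquad(A^{-1})_{11}\le\frac{\omega}{\Lambda h_1^2}\ \text{ on }\{\omega<1\}.\tag{6}$$

Where $\omega=1$, visits are short and occupation times measure $\mu$ accurately. Where $\omega<1$, the determinant forces diffusion in the first direction, and $\partial_1\mu$ can be measured accurately. The next lemma recovers $\mu(0)$ from these two kinds of measurement. Let $Z:=[0,1]\times\prod_{i\ge2}[-h_i,h_i]$.

**Lemma 1.** *There are an open set $\Omega\subset Z$, a measurable function $g$ and a function $w\in C_c^\infty(\Omega\cap\{\omega<1\})$, depending only on $a,\beta,T$, such that*
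$$|\Omega|\le Ch_1^{1-2/d}H,\qquad\int_\Omega\omega\le Ch_1H,\qquad|g|\le\frac{C\,\omega1_\Omega}{h_1H},\qquad|w|\le\frac CH,$$
*and, for every $u$ with $\|u\|_\beta<\infty$,*
$$\Big|u(0)-\int(g+\partial_1w)\,u\Big|\le C\delta\|u\|_\beta.\tag{7}$$

We define
$$\check\mu_T:=\frac1TI_T(g+\partial_1w).$$
This estimator does not use $b$, $\gamma$ or $F$.

## 4 Main results

The upper bounds hold for every $M$. The lower bounds hold for $M\ge M_0(d,\beta,L)$, which we assume from now on.

### 4.1 Variance bounds and the kernel estimator

**Proposition 1.** *Let $f$ be bounded and measurable, and vanish outside a Borel set $S\subset Q$.*

1. *For every model in $\Sigma$, $\mathrm{Var}\,I_T(f)\le CT\|f\|_\infty^2|S|^{1+1/d}$.*
2. *Inequality (2) holds for every model in $\Sigma'$. It also holds for every model satisfying A1, $\|\mu\|_\beta\le L$ and $A\ge I$.*

The first point rests on the Alexandrov–Krylov estimate [13], and the bound on $\Sigma'$ is the argument of [7] and [2]. The next result shows that the loss in the first point is real, even for boxes on which $\mu$ is constant.

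**Proposition 2.** *For every $h\in(0,1]^d$ there is a reversible model in $\Sigma$, with $\mu$ constant on $Q$, such that for all $T\ge1$*
$$\mathrm{Var}\,I_T(1_{Q_h})\ge cT|Q_h|^{1+1/d}.$$

Let $\Sigma_a$ and $\Sigma'_a$ be the sets of models in $\Sigma$ and $\Sigma'$ with diffusion coefficient $a$. Suprema over $a$ run over the coefficients for which these sets are non-empty.

**Theorem 1.** *For all $T\ge1$,*
$$c\,r_T(d-1)\le\sup_a\ \inf_{h\in(0,1]^d}\ \sup_{\Sigma_a}\ \mathbb E\big[(\hat\mu_{h,T}-\mu(0))^2\big]\le C\,r_T(d-1).$$
*The upper bound is attained by a bandwidth that does not depend on $a$.*

### 4.2 Minimax rates

Define the minimax risk with known diffusion coefficient by
$$\mathcal R_T(\Sigma):=\sup_a\ \inf_{\tilde\mu_T}\ \sup_{\Sigma_a}\ \mathbb E\big[(\tilde\mu_T-\mu(0))^2\big],$$
where $\tilde\mu_T$ is any measurable function of the path. Define $\mathcal R_T(\Sigma')$ likewise. Lower bounds for these risks remain valid when $a$ is unknown.

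**Theorem 2.** *For all $T\ge1$,*
$$c\,r_T(q_*)\le\mathcal R_T(\Sigma)\le C\,r_T(q_*),\qquad q_*=d-1-\frac{\bar\beta}{d\beta_1}.$$
*The upper bound is attained by $\check\mu_T$.*

**Theorem 3.** *For all $T\ge1$,*
$$c\,r_T(d-2)\le\mathcal R_T(\Sigma')\le C\,r_T(d-2).$$
*The upper bound is attained by $\hat\mu_{h,T}$, without knowledge of $a$. The lower bound already holds for the continuous reversible diffusions in $\Sigma'$ with $\det A$ constant.*

**Remark 1.** The determinant is useful only together with the bound on the drift. If point 2 of A2 is deleted, the minimax rate becomes $r_T(d)$, the rate for independent data. This is proved in Section 6.5.

**Remark 2.** The least favourable coefficients depend on $T$, and their ellipticity constants are not uniformly controlled. There is thus no conflict with [1, 2, 3]. We do not determine the minimax rate on $\Sigma$ when $a$ is unknown; it lies between $r_T(q_*)$ and $r_T(d-1)$. Nor do we prove the lower bounds of Proposition 2 and Theorems 1 and 2 for continuous diffusions, or for jumps of the special form $\gamma(x)z$.

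## 5 Proof of the upper bounds

### 5.1 Three estimates

Put $\mathcal G(f):=\sup_{x\in Q}\mathbb E_xI_1(|f|)$.

**Lemma 2.** *Under A1, every bounded measurable $f$ vanishing outside $Q$ satisfies*
$$\mathrm{Var}\,I_T(f)\le CT\,\mu(|f|)\,\mathcal G(f).$$

*Proof.* Cut $[0,T]$ into $\lceil T\rceil$ intervals of equal length $\tau\in[1/2,1]$. Let $Y_0,Y_1,\dots$ be the integrals of $f(X_t)$ over them. The Markov property gives $\mathbb EY_0^2\le2\mu(|f|)\mathcal G(f)$. Conditioning at times $k\tau$ and $\tau$ and using A1, we get $|\mathrm{Cov}(Y_0,Y_k)|\le e^{-(k-1)\tau/M}\mathbb EY_0^2$ for $k\ge1$. Summing the covariances proves the claim. ∎

**Lemma 3.** *Under A2, every smooth convex $\Phi$ with bounded first and second derivatives satisfies*
$$\mathcal G\big(\mathrm{tr}(AD^2\Phi)\big)\le C\|\nabla\Phi\|_\infty.$$

*Proof.* By convexity, $\Phi(x+y)-\Phi(x)-\nabla\Phi(x)\cdot y\ge0$, so the jumps contribute a non-negative term to the generator. For $x\in Q$, Itô's formula gives
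$$\tfrac12\mathbb E_xI_1\big(\mathrm{tr}(AD^2\Phi)\big)\le\mathbb E_x\Phi(X_1)-\Phi(x)+M\|\nabla\Phi\|_\infty\le(2M+\sqrt d)\|\nabla\Phi\|_\infty.\qquad∎$$

The third estimate is a form of the Kipnis–Varadhan inequality; see [12, Chapter 2]. It does not require reversibility.

**Lemma 4.** *Assume A1, and let $f$ be bounded and measurable. Suppose that every bounded Lipschitz $\varphi$ with $\mu(\varphi)=0$ satisfies*
$$\Big(\int f\varphi\,\mu\Big)^2\le s^2\int\big(\langle A\nabla\varphi,\nabla\varphi\rangle+\varphi^2\big)\mu.$$
*Then $\mathrm{Var}\,I_T(f)\le CTs^2$.*

*Proof.* Let $\mathcal A$ be the generator in $L^2(\mu)$. For $\varphi$ in its domain, put
$$\mathcal D(\varphi):=-\langle\varphi,\mathcal A\varphi\rangle_\mu=\lim_{t\to0}\frac1{2t}\mathbb E\big[(\varphi(X_t)-\varphi(X_0))^2\big].$$
By A1, $\mathrm{Var}_\mu\varphi\le M\mathcal D(\varphi)$. The bounded Lipschitz functions in the domain form a subspace $\mathcal C$ which contains $C_c^\infty$ and is invariant under $P_t$. Hence $\mathcal C$ is a core [10, Proposition 1.3.3].

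Under $\mathbb P_x$, the variable $(X_t-x)/\sqrt t$ converges in law to $N(0,A(x))$ as $t\to0$. Indeed, the compensated jumps with $\bar\gamma\le\varepsilon$ contribute a second moment at most $\int_{\bar\gamma\le\varepsilon}\bar\gamma^2dF$. The remaining jumps are absent with probability tending to one, and their compensator is $O(t)$. Rademacher's theorem and Fatou's lemma therefore give
$$\int\langle A\nabla\varphi,\nabla\varphi\rangle\mu\le2\mathcal D(\varphi),\qquad\varphi\in\mathcal C.$$

Set $f_c:=f-\mu(f)$ and $s_1^2:=(2+M)s^2$. We have shown that $\langle f_c,\varphi\rangle_\mu^2\le s_1^2\mathcal D(\varphi)$ on $\mathcal C$, hence on the whole domain. Let $u:=(T^{-1}-\mathcal A)^{-1}f_c$. Then
$$T^{-1}\|u\|^2_{L^2(\mu)}+\mathcal D(u)=\langle f_c,u\rangle_\mu\le s_1\sqrt{\mathcal D(u)},$$
so both terms on the left are at most $s_1^2$. Finally,
$$I_T(f_c)=T^{-1}I_T(u)+u(X_0)-u(X_T)+\mathcal M_T,$$
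where the martingale $\mathcal M$ satisfies $\mathbb E\mathcal M_T^2=2T\mathcal D(u)$. Thus $\|I_T(f_c)\|_2\le(3+\sqrt2)s_1\sqrt T$. ∎

### 5.2 Proof of Proposition 1

*Point 1.* By Lemma 2 and $\mu\le L$, it suffices to prove $\mathcal G(1_S)\le C|S|^{1/d}$. By outer regularity we may take $S$ bounded and open.

Let $r$ be the radius of the centred ball of volume $|S|$. The Brenier–McCann theorem [17, Theorems 2.12 and 4.8] provides a convex $r$-Lipschitz function $\Phi$ on $\mathbb R^d$ whose Alexandrov Hessian has determinant one almost everywhere on $S$. Its gradient transports $S$ onto that ball.

Let $\Phi_\varepsilon:=\Phi*\rho_\varepsilon$, where $\rho_\varepsilon$ is a standard mollifier. The singular part of $D^2\Phi$ is non-negative, and $\mathrm{tr}(AB)\ge d(\det A\det B)^{1/d}$ for non-negative symmetric matrices. Therefore
$$\mathrm{tr}(AD^2\Phi_\varepsilon)\ge d\,(1_S*\rho_\varepsilon).$$
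Lemma 3 and Fatou's lemma give $\mathcal G(1_S)\le Cr\le C|S|^{1/d}$.

*Point 2.* Under A2′,
$$\mathcal G(1_S)\le\int_0^1\min(1,M|S|t^{-d/2})\,dt\le C|S|^{2/d},$$
and Lemma 2 applies.

If instead $A\ge I$, Sobolev's inequality and (3) give, for bounded Lipschitz $\varphi$,
$$\Big(\int f\varphi\mu\Big)^2\le C\|f\|_{2d/(d+2)}^2\|\nabla(\varphi\mu)\|_2^2\le C\|f\|_\infty^2|S|^{1+2/d}\int(|\nabla\varphi|^2+\varphi^2)\mu.$$
Lemma 4 concludes. ∎

### 5.3 Upper bounds in Theorems 1 and 3

Let $q=d-1$ for $\Sigma$ and $q=d-2$ for $\Sigma'$. Take $\delta=r_T(q)^{1/2}$ and $h_i=\delta^{1/\beta_i}$. The bias of $\hat\mu_{h,T}$ is at most $C\delta$. By Proposition 1, its variance is at most
$$CT^{-1}\Big(\prod_ih_i\Big)^{-q/d}=CT^{-1}\delta^{-q/\bar\beta}=C\delta^2.\qquad∎$$

### 5.4 Upper bound in Theorem 2

We use the notation (4). By (7), the bias of $\check\mu_T$ is at most $C\delta$. In view of (5), it remains to bound the variances of $I_T(g)$ and $I_T(\partial_1w)$ by $CT\sigma^2$.

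*The term $g$.* Apply Lemma 3 to
$$\Phi(x)=\sqrt{1+x_1^2}+\sum_{i\ge2}\sqrt{h_i^2+x_i^2}.$$
Its gradient is bounded by $\sqrt d$, and $\mathrm{tr}(AD^2\Phi)\ge2^{-3/2}\lambda$ on $Z$. Hence $\mathcal G(\lambda1_Z)\le C$. Lemma 1 gives $|g|\le C\sigma^2\lambda1_Z$ and $\mu(|g|)\le C$. By Lemma 2, $\mathrm{Var}\,I_T(g)\le CT\sigma^2$.

*The term $\partial_1w$.* For bounded Lipschitz $\varphi$,
$$\int\partial_1w\,\varphi\mu=-\int w\,\partial_1\varphi\,\mu-\int w\,\varphi\,\partial_1\mu.$$
We have $(\partial_1\varphi)^2\le(A^{-1})_{11}\langle A\nabla\varphi,\nabla\varphi\rangle$. By Cauchy–Schwarz and (3), Lemma 4 applies with
$$s^2=C\int w^2(A^{-1})_{11}+C\int w^2.$$
By (6) and Lemma 1, the first integral is at most
$$\frac C{H^2\Lambda h_1^2}\int_\Omega\omega\le C\sigma^2.$$
The second is at most $Ch_1^{1-2/d}/H=C\sigma^2(h_1^{2d-4}/H)^{1/d}$. Since $d\ge3$, we have $H\ge h_1^{d-1}\ge h_1^{2d-4}$. Thus $s^2\le C\sigma^2$. ∎

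## 6 Proof of the lower bounds

We use the two hypotheses method [16, Theorem 2.2]. If two models share the coefficient $a$, their path laws have Kullback–Leibler divergence at most $C$, and their values of $\mu(0)$ differ by at least $c\delta$, then the minimax risk is at least $c'\delta^2$. As in [1, 3], we choose the densities first and then build the dynamics.

### 6.1 Preliminary constructions

The first lemma provides a substitute for concentric spheres that is suited to anisotropic scaling.

**Lemma 5.** *There are a continuous function $\theta$ on $\mathbb R^d$ and smooth fields $B_2,\dots,B_d$ of non-negative symmetric matrices, depending only on $d$, with the following properties.*

1. *$\theta$ is positively homogeneous of degree one, smooth and positive off the origin, and $\theta\le1$ on $Q$.*
2. *Each $B_j$ has compact support in $\{\theta<5\}$ and vanishes outside its upper left $j\times j$ block.*
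3. *$B_j\nabla\theta=0$ on $\{\theta\ge1\}$.*
4. *On $\{\theta\le4\}$, $\det(t_1I+\sum_{j\ge2}t_jB_j)\ge t_1\cdots t_d$ for all $t_1,\dots,t_d\ge0$.*

Write $\mathbb B_r$ for the open centred ball of radius $r$, and fix $R$ with $\{\theta\le5\}\subset\mathbb B_R$. Let $U_0$ be smooth and convex on $[0,\infty)$, zero on $[0,1]$, and affine and increasing for large arguments. Put
$$U(x):=U_0(|x|/R'),\qquad\mu_0:=me^{-U},$$
where $m$ is the normalising constant. We fix $R'\ge5R$ so large that $\|\mu_0\|_\beta\le L/2$. Then $\mu_0=m$ on $\mathbb B_{5R}$. Like every log-concave probability density, $\mu_0$ satisfies a Poincaré inequality [5].

The next lemma turns a matrix field into a model with bounded drift, provided its divergence is bounded in $L^1$. The interplay between $\det A$ and $\|\mathrm{div}A\|_1$ is the subject of Serre's compensated integrability [14], although we use no result from that work. Here $(\mathrm{div}A)_i=\sum_l\partial_lA_{il}$, and
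$$\mathcal Q_A(\varphi):=\int\Big(\langle A\nabla\varphi,\nabla\varphi\rangle+(1+|\mathrm{div}A|)\varphi^2\Big)dx.$$

**Lemma 6.** *Let $A$ be a smooth field of positive definite matrices with $\det A\ge1$, $A=2I$ outside $\mathbb B_R$, and $\|\mathrm{div}A\|_1\le C_0$. Let $\psi\in C_c^\infty(\mathbb B_R)$ satisfy $\int\psi=0$, $|\psi|\le1/2$ and $|A\nabla\psi|\le C_0$.*

*There is a reversible model, with law $\mathbb P^\psi$, coefficient $a=A^{1/2}$ and invariant density $\mu_0(1+\psi)$, such that:*

1. *A1 and A2 hold with a constant depending only on $\mu_0$, $d$ and $C_0$.*
2. *On $[0,T]$, $\mathrm{KL}(\mathbb P^\psi,\mathbb P^0)\le CT\mathcal Q_A(\psi)$.*
3. *Under $\mathbb P^0$, for bounded $f$ and non-zero $\varphi\in C_c^\infty(\mathbb B_R)$,*
$$\mathrm{Var}\,I_T(f)\ge cT\,\mathrm{Cov}_{\mu_0}(f,\varphi)^2/\mathcal Q_A(\varphi).$$

*Proof. Construction.* Fix an even probability density $\rho\in C_c^\infty(\mathbb B_R)$. Fix also $\chi_0\in C_c^\infty(\mathbb B_{3R})$, with values in $[0,1]$ and equal to one on $\mathbb B_{2R}$. Define
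$$k(x,y):=\frac1{6R}\sum_i\Big[(\mathrm{div}A)_i^-(x)\,\rho(y-x-3Re_i)+(\mathrm{div}A)_i^+(x)\,\rho(y-x+3Re_i)\Big],$$
$$j(x,y):=k(x,y)+k(y,x)+\chi_0(x)\chi_0(y).$$
The function $k(x,y)$ vanishes unless $x\in\mathbb B_R$ and $y\in\mathbb B_{5R}\setminus\mathbb B_R$. It follows that
$$\int(y-x)k(x,y)(1+\psi(y))\,dy=-\tfrac12\mathrm{div}A(x),\tag{8}$$
$$\int j(x,y)\,dy\le C(1+|\mathrm{div}A(x)|)\quad\text{for }x\in\mathbb B_R.\tag{9}$$
With $\mu:=\mu_0(1+\psi)$, consider the generator
$$\mathcal A\varphi(x)=\frac1{2\mu}\mathrm{div}(\mu A\nabla\varphi)(x)+\int(\varphi(y)-\varphi(x))\,j(x,y)(1+\psi(y))\,dy.$$

The first term generates a $\mu$-symmetric diffusion with bounded Lipschitz coefficients. The second adds jumps at a bounded rate. They have the form (1), with $F$ the Lebesgue measure on a bounded set of marks $(y,u)$, $u\ge0$, and
$$\gamma(x,(y,u))=(y-x)1\{u<j(x,y)(1+\psi(y))\}.$$
The jump operator is bounded on the space of bounded Lipschitz functions, so the perturbation series shows that $P_t$ preserves this space. The operator is also bounded and symmetric on $L^2(\mu)$, because $j$ is symmetric and vanishes outside $\mathbb B_{5R}^2$. We thus have a reversible model, with Dirichlet form
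$$\mathcal E(\varphi)=\frac12\int\langle A\nabla\varphi,\nabla\varphi\rangle\mu+\frac1{2m}\iint(\varphi(y)-\varphi(x))^2j(x,y)\mu(x)\mu(y)\,dx\,dy.$$

*Point 1.* In the compensated form (1), the drift is
$$b(x)=\tfrac12\mathrm{div}A+\frac{A\nabla\psi}{2(1+\psi)}-\nabla U+\int(y-x)j(x,y)(1+\psi(y))\,dy.$$
By (8), the contribution of $k(x,y)$ cancels the first term. That of $k(y,x)$ is at most $C\|\mathrm{div}A\|_1$. All other terms are bounded, so $b$ is bounded as required.

Next, $\mathcal AU=\Delta U-|\nabla U|^2\le C$. Hence $\mathbb E_xU(X_1)\le C$ for $x\in Q$, which gives the moment condition.

For A1, take $\varphi$ in the form domain and subtract a constant so that $\int_{\mathbb B_{2R}}\varphi=0$. Let $\eta$ be a fixed smooth cutoff, equal to zero on $\mathbb B_R$ and to one outside $\mathbb B_{2R}$. Write $\varphi=\eta\varphi+(1-\eta)\varphi$ and apply the Poincaré inequality of $\mu_0$ to $\eta\varphi$. This gives
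$$\mathrm{Var}_\mu\varphi\le\tfrac32\mathrm{Var}_{\mu_0}\varphi\le C\int_{\mathbb B_R^c}|\nabla\varphi|^2\mu_0+C\int_{\mathbb B_{2R}}\varphi^2\le C\mathcal E(\varphi).$$
The last step uses $j\ge1$ on $\mathbb B_{2R}^2$. This Poincaré inequality is equivalent to A1.

*Point 2.* Between jumps, the two drifts differ by $\frac12A\nabla\log(1+\psi)$. The intensities of jumps to $y$ have ratio $1+\psi(y)$. By Girsanov's theorem [11, Chapter III], the divergence equals
$$\int\mu\log(1+\psi)+\frac T8\int\frac{\langle A\nabla\psi,\nabla\psi\rangle}{(1+\psi)^2}\mu+T\iint\mu(x)j(x,y)\,\kappa(\psi(y))\,dx\,dy,$$
where $\kappa(u)=(1+u)\log(1+u)-u\le u^2$. The first term equals $m\int\kappa(\psi)$. The symmetry of $j$ and (9) now give the claim.

*Point 3.* Let $\nu$ be the spectral measure of $f-\mu_0(f)$ for $-\mathcal A$. For $T\ge1$,
$$\mathrm{Var}\,I_T(f)=\int\frac{2(e^{-\xi T}-1+\xi T)}{\xi^2}\nu(d\xi)\ge cT\int\frac{\nu(d\xi)}{1+\xi}\ge cT\frac{\mathrm{Cov}_{\mu_0}(f,\varphi)^2}{\mu_0(\varphi^2)+\mathcal E(\varphi)}.$$
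The last step is Cauchy–Schwarz. By (9), the denominator is at most $C\mathcal Q_A(\varphi)$. ∎

From now on we identify $h$ with the matrix $\mathrm{diag}(h_i)$ and write $y=h^{-1}x$. For any matrix field $B$,
$$\big(\mathrm{div}_x[hB(y)h]\big)_i=h_i(\mathrm{div}B)_i(y).\tag{10}$$

### 6.2 Lower bound in Theorem 2

We use the notation (4). Let $\chi(y)$ be a fixed smooth function with values in $[0,1]$, equal to one on $\{\theta\le3\}$ and to zero on $\{\theta\ge4\}$. Set
$$A(x):=2\Lambda\,h\Big(\chi(y)I+\sum_{j\ge2}\frac{B_j(y)}{h_j}\Big)h+2(1-\chi(y))I.\tag{11}$$

*The determinant.* Where $\chi\le1/2$, we have $A\ge I$. Elsewhere, point 4 of Lemma 5 gives
$$\det A\ge(2\Lambda)^d(h_1H)^2\frac1{2H}=2^{d-1}.$$

*The divergence.* The $i$-th row of $B_j$ vanishes for $i>j$, and $h_i\le h_j$ for $i\le j$. By (10), the first term of (11) therefore has divergence at most $C\Lambda$. This term is supported in a set of volume $Ch_1H$. The divergence of the second term vanishes on $\{\theta(y)\le3\}$ and has $L^1$ norm at most $CH$. Since $\Lambda h_1H\le1$ by (5), we obtain $\|\mathrm{div}A\|_1\le C$.

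*The perturbation.* Fix a smooth function $\Psi$, equal to one on $[0,1]$ and to zero on $[2,\infty)$, with $\int\Psi(\theta(y))dy=0$. Put
$$\psi(x):=\varepsilon\delta\,\Psi(\theta(y)).$$
Because $h_i^{\beta_i}=\delta$, we have $\|\psi\|_\beta\le C\varepsilon$. Fix $\varepsilon\le1$ so small that $|\psi|\le1/2$ and $\|\mu_0+m\psi\|_\beta\le L$.

By point 3 of Lemma 5, the matrices $B_j$ do not contribute to $A\nabla\psi$:
$$A\nabla\psi=2\Lambda\varepsilon\delta\,\Psi'(\theta)\,h\nabla\theta.$$
This vector is bounded, since $\Lambda\le h_1^{-1-1/d}$ and $\delta\le h_1^2$. By Lemma 6, both $\mathbb P^0$ and $\mathbb P^\psi$ belong to $\Sigma_a$.

Moreover, $\langle A\nabla\psi,\nabla\psi\rangle\le C\Lambda\delta^2$, and $1+|\mathrm{div}A|\le C\Lambda$ on the support of $\psi$. Using (5),
$$\mathrm{KL}(\mathbb P^\psi,\mathbb P^0)\le CT\mathcal Q_A(\psi)\le CT\delta^2\Lambda h_1H=C.$$
The two densities differ by $m\varepsilon\delta$ at the origin. Hence $\mathcal R_T(\Sigma)\ge c\delta^2=c\,r_T(q_*)$. ∎

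### 6.3 Proof of Proposition 2 and of the lower bound in Theorem 1

The test function in point 3 of Lemma 6 is not subject to a Hölder constraint. We can therefore enclose $Q_h$ in a very thin wall and let the test function drop across it.

*Step 1: the wall.* Fix $h\in(0,1]^d$ and put $v:=\prod_ih_i$. Choose smooth functions $\zeta_-,\zeta_0,\zeta_+:\mathbb R\to[0,1]$ such that:

* $\zeta_-=1$ on $(-\infty,-1]$ and $\zeta_-=0$ on $[0,\infty)$;
* $\zeta_0=1$ on $[-1,2]$ and $\zeta_0=0$ outside $[-2,3]$;
* $\zeta_+=0$ on $(-\infty,1]$ and $\zeta_+=1$ on $[2,\infty)$.

For $0<\varepsilon<1/2$, let $s:=(\theta(y)-2)/\varepsilon$ and
$$A:=v^{-1/d}\zeta_-(s)\,h+v^{-2/d}\zeta_0(s)\,h\Big(\varepsilon^{3(d-1)/4}I+\varepsilon^{-3/4}\sum_{j\ge2}B_j(y)\Big)h+2\zeta_+(s)I.$$
At each point one of the cutoffs equals one, and the corresponding term has determinant at least one. So $\det A\ge1$.

Let $\varphi:=\zeta_-(s-1)$. It equals one for $s\le0$, in particular on $Q_h$, and it vanishes for $s\ge1$. The shell $\{-2\le s\le3\}$ has volume at most $C\varepsilon v$ and lies in $\{1\le\theta(y)\le4\}$. We bound the divergences of the three terms of $A$ in $L^1$.

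* The first has norm at most $Cv^{1-1/d}$.
* For the second, point 3 of Lemma 5 removes the terms in which $B_j$ meets a derivative of $\zeta_0$. Its norm is at most $Cv^{1-2/d}(\varepsilon^{3(d-1)/4}+\varepsilon^{1/4})$.
* The third has norm at most $Cv/\min_ih_i\le C$, and it vanishes wherever $\varphi\ne0$.

Only the second term of $A$ is present where $\nabla\varphi\ne0$. Using point 3 of Lemma 5 again,
$$\int\langle A\nabla\varphi,\nabla\varphi\rangle\le Cv^{1-2/d}\varepsilon^{3(d-1)/4-1}.$$
The exponent of $\varepsilon$ is positive because $d\ge3$. Choosing $\varepsilon$ small in terms of $v$, we obtain
$$\|\mathrm{div}A\|_1\le C,\qquad\mathcal Q_A(\varphi)\le Cv^{1-1/d}.$$
By Lemma 6, $\mathbb P^0\in\Sigma$.

If $f$ is bounded and vanishes outside $Q_h$, then $\mathrm{Cov}_{\mu_0}(f,\varphi)=m(1-\mu_0(\varphi))\int f$. Also $\mu_0(\varphi)\le\mu_0(\mathbb B_R)\le5^{-d}$. Point 3 of Lemma 6 yields
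$$\mathrm{Var}\,I_T(f)\ge cT\,v^{1/d-1}\Big(\int f\Big)^2.\tag{12}$$
Taking $f=1_{Q_h}$ proves Proposition 2.

*Step 2: arbitrary bandwidths.* Take $\delta=r_T(d-1)^{1/2}$ and $h_i=\delta^{1/\beta_i}$, and let $A$ be the matrix of Step 1. Consider any bandwidth $h'\in(0,1]^d$.

If $h_i'\le h_i$ for all $i$, then (12) gives $\mathrm{Var}\,\hat\mu_{h',T}\ge cT^{-1}v^{1/d-1}=c\delta^2$.

Otherwise $h_i'>h_i$ for some $i$. Fix $\phi\in C_c^\infty((-1,1)^d)$ with $\phi(0)=\|\phi\|_\infty=1$ and $\int\phi=0$. Fix $\eta\in(0,1]$ with $2\eta\|K\|_\infty\|K\|_1^{d-1}\le1/2$, and put $\psi(x):=\varepsilon'\delta\,\phi(y/\eta)$.

On the support of $\psi$ we have $A=v^{-1/d}h$, and $v^{1/d}=\delta^{1/\bar\beta}\ge\delta$. For a small constant $\varepsilon'$, it follows that $|A\nabla\psi|\le1$ and $\mathbb P^\psi\in\Sigma_a$. The support of $\psi$ has width at most $2\eta h_i'$ in direction $i$, so
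$$\Big|\int\mathbb K_{h'}\psi\Big|\le\tfrac12\varepsilon'\delta=\tfrac12\psi(0).$$
The biases of $\hat\mu_{h',T}$ under $\mathbb P^\psi$ and $\mathbb P^0$ thus differ by at least $m\varepsilon'\delta/2$. One of the two risks is at least $c\delta^2$. ∎

### 6.4 Lower bound in Theorem 3

Assumptions A1 and A2′ are invariant under volume-preserving diffeomorphisms. We use one to turn an isotropic bump into an anisotropic one.

Take $\delta=r_T(d-2)^{1/2}$, $h_i=\delta^{1/\beta_i}$ and $r:=(\prod_ih_i)^{1/d}=\delta^{1/\bar\beta}$. With $\phi$ as above and $\varepsilon$ a small constant, let $Y^0$ and $Y^1$ be the stationary solutions of
$$dY^k_t=\nabla\log\nu_k(Y_t^k)\,dt+\sqrt2\,dW_t,\qquad\nu_k(x):=\mu_0(x)\big(1+k\varepsilon\delta\,\phi(x/r)\big).$$
Their drifts are bounded by a constant, since $\delta\le r$. Aronson's Gaussian upper bound [4], whose constants depend here only on $d$ and the bound on the drift, gives A2′. The Poincaré inequality for $\mu_0$ gives A1. By Girsanov's theorem, the divergence between the two path laws is at most $CT\delta^2r^{d-2}=C$.

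The matrix $\Gamma:=\mathrm{diag}(\log(h_i/r))$ has trace zero. Define a vector field $V$ by
$$V_i(x):=\frac1d\sum_l\partial_l\Big[\chi_0(x)\big((\Gamma x)_ix_l-(\Gamma x)_lx_i\big)\Big].$$
It is divergence free by antisymmetry. It vanishes outside $\mathbb B_{3R}$ and equals $\Gamma x$ on $\mathbb B_{2R}$. Its time-one flow $\Theta$ is therefore a smooth volume-preserving diffeomorphism with $\mu_0\circ\Theta^{-1}=\mu_0$.

For $x\in[-r,r]^d$ and $t\in[0,1]$, the point $e^{t\Gamma}x$ stays in $Q$. Thus $\Theta(x)=hx/r$ on $[-r,r]^d$.

The processes $X^k:=\Theta(Y^k)$ are continuous reversible diffusions. They share the coefficient $a=\sqrt2\,D\Theta\circ\Theta^{-1}$, for which $\det A=2^d$. They satisfy A1 and A2′ with the same constants as $Y^k$, and the divergence between their laws is unchanged. Their invariant densities are
$$\nu_k\circ\Theta^{-1}(x)=\mu_0(x)+km\varepsilon\delta\,\phi(h^{-1}x).$$
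For small $\varepsilon$ these have norm at most $L$, and they differ by $m\varepsilon\delta$ at the origin. Hence $\mathcal R_T(\Sigma')\ge c\delta^2$. ∎

### 6.5 Proof of Remark 1

Assumption A1 alone gives $\mathrm{Var}\,I_T(f)\le2MT\mu(f^2)$, so the kernel estimator attains $r_T(d)$.

For the lower bound, take $\delta=r_T(d)^{1/2}$ and $h_i=\delta^{1/\beta_i}$. Replace (11) by
$$A=h\Big(\chi I+t\sum_{j\ge2}B_j\Big)h+2(1-\chi)I,$$
with $t$ so large that $\det A\ge1$. Carry out the construction of Lemma 6 with $k=0$. The proofs of A1 and of the moment condition are unchanged, and the term $|\mathrm{div}A|$ disappears from (9). With $\psi$ as in Section 6.2, the divergence between the two laws is at most $CT\delta^2\prod_ih_i=C$. The minimax risk is therefore at least $c\delta^2$. ∎

## A Appendix

### A.1 Proof of Lemma 1

We prove an interpolation inequality and obtain the kernel by duality, as in the theory of optimal recovery [9].

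*Step 1: one line.* Fix $x'\in\prod_{i\ge2}(-h_i,h_i)$, and regard $u$ and $\omega$ as functions of $x_1$.

On an interval $J$ of length $h_1$, the Taylor polynomial $P$ of $u$ of degree $k_1$ at the left endpoint satisfies $|u-P|\le\delta\|u\|_\beta$ and $|u'-P'|\le\delta\|u\|_\beta/h_1$. Equivalence of norms on polynomials then gives a constant $C_1\ge1$, depending only on $\beta_1$, such that
$$\sup_J|u'|\le\frac{C_1}{h_1}\Big(\sup_J|u|+\delta\|u\|_\beta\Big).\tag{13}$$

Put $c_0:=1/(2C_1)$. Let $\ell=\ell(x')$ be the smallest number $\ell\ge h_1$ with $\int_0^\ell\omega\ge c_0h_1$. Since $\omega$ is continuous and satisfies (6), $\ell$ is continuous in $x'$ and
$$\ell\le h_1^{1-2/d},\qquad c_0h_1\le\int_0^\ell\omega\le h_1.\tag{14}$$
We claim that
$$|u(0,x')|\le\frac C{h_1}\int_0^\ell\omega|u|+C\int_0^\ell1_{\{\omega<1\}}|u'|+C\delta\|u\|_\beta.\tag{15}$$
Let $E:=[0,\ell]\cap\{\omega=1\}$. There are two cases.

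Suppose that $|E|\le c_0h_1$, and put $u_*:=\sup_{[0,\ell]}|u|$. Using $u_*\le\min_{[0,\ell]}|u|+\int_0^\ell|u'|$ and (13), we get
$$u_*\le\frac1{c_0h_1}\int_0^\ell\omega|u|+\int_0^\ell1_{\{\omega<1\}}|u'|+\frac12\big(u_*+\delta\|u\|_\beta\big).$$
This gives (15).

Suppose that $|E|>c_0h_1$. Then $\ell=h_1$, since otherwise $\int_0^\ell\omega=c_0h_1$. Let $P$ be the Taylor polynomial of $u$ at $0$. Remez's inequality [6, Section 5.1] states that $\sup_{[0,h_1]}|P|\le C\sup_{E'}|P|$ whenever $E'\subset[0,h_1]$ has measure at least $c_0h_1/2$, with $C$ depending only on $c_0$ and the degree. Take for $E'$ the part of $E$ where $|P|$ is at most twice its mean over $E$. Then
$$|u(0,x')|=|P(0)|\le\frac C{h_1}\int_E|P|\le\frac C{h_1}\int_E|u|+C\delta\|u\|_\beta,$$
which again gives (15).

*Step 2: averaging.* Let
$$\Omega:=\{x:\ |x_i|<h_i\text{ for }i\ge2,\ 0<x_1<\ell(x')\}.$$
The two bounds on $\Omega$ in the lemma follow from (14). The usual bias bound in the last $d-1$ variables gives
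$$|u(0)|\le\frac CH\int_{\prod_{i\ge2}(-h_i,h_i)}|u(0,x')|\,dx'+C\delta\|u\|_\beta.$$
Put $\pi_0:=\omega1_\Omega/(h_1H)$ and $\pi_1:=1_{\Omega\cap\{\omega<1\}}/H$. With (15), we obtain
$$|u(0)|\le C\Big(\int|u|\pi_0+\int|\partial_1u|\pi_1+\delta\|u\|_\beta\Big).\tag{16}$$

*Step 3: duality.* Let $\mathcal H$ be the space $\{\|u\|_\beta<\infty\}$ with the norm $\delta\|\cdot\|_\beta$. By (16), the functional $(u,\partial_1u,u)\mapsto u(0)$ has norm at most $C$ on a subspace of $L^1(\pi_0)\oplus L^1(\pi_1)\oplus\mathcal H$.

Extend it by the Hahn–Banach theorem. Its first two components are represented by bounded functions. We thus obtain $g$ and $w$, with $|g|\le C\pi_0$ and $|w|\le C\pi_1$, such that
$$\Big|u(0)-\int gu+\int w\,\partial_1u\Big|\le C\delta\|u\|_\beta.$$
The set $\Omega\cap\{\omega<1\}$ is open. We may therefore replace $w$ by a smooth function compactly supported in it, still bounded by $C/H$, and within $\delta$ of $w$ in $L^1(dx)$. This changes the left side by at most $\delta\|u\|_\beta$. An integration by parts gives (7). ∎

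### A.2 Proof of Lemma 5

Let $\eta:[0,1]\to[0,1]$ be smooth, with $\eta=0$ on $[0,1/2]$ and $\eta(1)=1$. Define $n(0,0):=0$ and
$$n(s,t):=\Big(t^2+s^2\eta\Big(\frac{s^2}{s^2+t^2}\Big)\Big)^{1/2}.$$
This function is positively homogeneous of degree one, and it is smooth and positive off the origin. By Euler's identity its gradient does not vanish there. It equals $|t|$ when $|s|\le|t|$.

Put $\theta_1:=|y_1|$ and $\theta_k:=n(\theta_{k-1},y_k)$. By induction, $\theta_k$ is positively homogeneous, and it is smooth and positive on $\mathbb R^k\setminus\{0\}$. Let $\theta$ be a positive multiple of $\theta_d$ with $\theta\le1$ on $Q$.

We claim that near each point of $\mathbb R^k\setminus\{0\}$ there are smooth, linearly independent vector fields $V_2,\dots,V_k$ with
$$V_j\cdot\nabla\theta_k=0,\qquad V_j\in\mathrm{span}(e_1,\dots,e_j).$$
There is nothing to prove for $k=1$. For $k\ge2$, write the point as $(y',y_k)$.

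If $y'=0$, then $\theta_k=|y_k|$ nearby, and we take $V_j=e_{j-1}$.

If $y'\ne0$, we keep the fields constructed for $\theta_{k-1}$ and add
$$V_k:=\partial_2n\,\frac{(y',0)}{\theta_{k-1}}-\partial_1n\,e_k.$$
By Euler's identity, the pair $(d\theta_{k-1},dy_k)$ takes the non-zero value $(\partial_2n,-\partial_1n)$ on $V_k$. It vanishes on the earlier fields. So $V_k$ is independent of them, and all the fields annihilate $\theta_k$. This proves the claim.

Cover the compact set $\{1\le\theta\le4\}$ by finitely many such neighbourhoods, contained in $\{0<\theta<5\}$. Add the open set $\{\theta<1\}$, with the fields $V_j=e_j$. Choose smooth cutoffs $\chi_\alpha\ge0$, compactly supported in these sets, such that at least one equals one at each point of $\{\theta\le4\}$. Define
$$B_j:=C_2\sum_\alpha\chi_\alpha V_j^\alpha(V_j^\alpha)^T.$$
Points 1 to 3 hold by construction.

For point 4, take $\alpha$ with $\chi_\alpha=1$ at the point considered. Let $V_1$ be a unit vector orthogonal to $V_2^\alpha,\dots,V_d^\alpha$. Since $I\ge V_1V_1^T$,
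$$\det\Big(t_1I+\sum_{j\ge2}t_jB_j\Big)\ge C_2^{d-1}\det(V_1,V_2^\alpha,\dots,V_d^\alpha)^2\,t_1\cdots t_d.$$
The squared determinant is bounded below on the support of $\chi_\alpha$. It remains to take $C_2$ large. ∎
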